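# IS ONE DEFECTIVE CHEAPER TO FIND THAN ALL OF THEM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the number of defectives $k$ grows, non-adaptive group testing can recover a fraction of them with the same fraction of the usual number of tests. We ask what remains of this saving when $k$ is fixed and the error probability must vanish. With $p$ items and a list of size $L=o(p)$, the benchmark is the $k\log_2\frac pL$ tests needed to list every defective. We show that listing even one defective requires at least $1/\log_2 3\approx 0.63$ times this benchmark. Nevertheless, for every fixed $k\ge6$, one defective can be listed with a constant factor fewer tests than the benchmark. The proven saving is small, but it is uniform in $k$ and extends to a small constant fraction of the defectives. For every $k\ge2$, one defective can also be listed below the benchmark at any fixed positive error probability.

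**Keywords:** Group testing, partial recovery, list decoding, information-theoretic limits, multiple-access channel

## 1. INTRODUCTION

In group testing, an unknown set $S$ of $k$ defective items lies in a population $[p]=\{1,\dots,p\}$. A test takes a pool of items and reports whether it meets $S$. We study *non-adaptive* procedures, whose $n$ pools are fixed in advance. Item $i$ then has a column $x(i)\in\{0,1\}^n$, and the outcome vector is
$$Y=\bigvee_{i\in S}x(i). \tag{1}$$
The set $S$ is uniformly random among the $k$-subsets of $[p]$.

We use the recovery criterion of Scarlett and Cevher [1]. The decoder outputs a list $\mathcal L$ of at most $L$ items, which should contain at least $m$ defectives:
$$P_{\rm e}:=\mathbb P\big[|\mathcal L\cap S|<m\big]. \tag{2}$$
We write $\alpha=1-m/k$ for the fraction that may be missed, and $H_2$ for the binary entropy function. Information is measured in bits.

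Throughout, **$k$ and $m$ are fixed, $1\le m\le k$, and $m\le L=o(p)$ as $p\to\infty$.** The case $L=m=1$ asks the decoder to name a single defective.

The known way to benefit from $\alpha>0$ is to leave about a fraction $\alpha$ of the items untested. This relies on the concentration of the number of tested defectives, which fails for fixed $k$. With probability bounded away from zero, the tested part then contains no defectives, and likewise it may contain all $k$. We therefore ask: *for a fixed number of defectives, does partial recovery help at all?*

### 1.1. Previous Work

For fixed $k$, exact recovery takes $(1+o(1))k\log_2p$ tests [2], and bounded lists do not change this [3]. For the criterion (2), the results of [1] place the optimal number of tests $n^*$ in the range
$$(1-o(1))\,m\log_2\frac pL\;\le\; n^*\;\le\;(1+o(1))\,k\log_2\frac pL. \tag{3}$$
The upper bound merges items into groups and recovers every defective group. When $k\to\infty$, the factor $1-\alpha$ is attained by leaving items untested [4, Thm. 1], and for $k=\Theta(p^\theta)$ this is possible without false positives [5].

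For fixed $k$, the related results concern other error requirements. With a constant error probability, naming $m$ defectives takes on the order of $m\log p$ tests [6]. With zero error, naming one takes on the order of $k\log p$ tests, in several formulations [6, 7, 8]. For $k=2$, the bound of Coppersmith and Shearer on weakly union-free families [9] implies that naming one defective with zero error takes at least $(2-o(1))\log_2p$ tests.

In fingerprinting, the case $L=m=1$ is called the *detect-one* criterion. Moulin [10, Thm. 3.7] gives a converse for it which, as we read it, bounds the rate by the joint decoding rate. The proof is written for two users and is said to extend to more. For the channel (1), this would make the upper bound in (3) tight.

### 1.2. Contributions

We show that neither side of (3) is the answer in general.

- The lower bound is loose for every $m<k$. Partial recovery saves at most a factor $\log_2(1+2^\alpha)<\log_23$, whereas (3) allows a factor $k/m$.
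- The upper bound is loose for $m=1$ and every $k\ge6$, and more generally whenever $m<0.027k+5/6$. Thus, for $k\ge6$, the detect-one capacity of the channel (1) strictly exceeds the joint decoding rate $1/k$, and the converse just described cannot hold for this channel.

We do not determine the optimal constant.

## 2. MAIN RESULTS

This section states and discusses the results, and Section 3 proves them.

### 2.1. Negative Result

**Theorem 1.** *Fix $1\le m\le k$, let $\alpha=1-m/k$, and suppose that $m\le L=o(p)$. Every non-adaptive procedure with $P_{\rm e}\to0$ satisfies*
$$n\ge\frac{k\log_2\frac pL}{\log_2(1+2^\alpha)}\,(1-o(1)). \tag{4}$$

For $\alpha\in(0,1)$ we have $\log_2(1+2^\alpha)\le1+\alpha<\frac1{1-\alpha}$, so (4) strictly improves the lower bound in (3). For $m=1$, the coefficient rises from $1$ to more than $0.63k$.

Non-adaptivity is essential. An adaptive procedure can test a slowly growing number of equal parts and then run binary search in $m$ positive parts, which attains the lower bound in (3). The condition on $P_{\rm e}$ also matters, since leaving items untested attains that bound with a constant probability of success.

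### 2.2. Positive Results

**Theorem 2.** *Fix $k$ and $m\ge1$ such that*
$$\Delta:=0.027-\frac{m-5/6}{k}>0,$$
*and suppose that $m\le L=o(p)$. There is a non-adaptive procedure with $P_{\rm e}\to0$ and, for all large $p$,*
$$n\le(1-\Delta^2)\,k\log_2\frac pL. \tag{5}$$
*The same conclusion holds for $(k,m)=(6,1)$ with $\Delta=0.0016$.*

For $m=1$, this covers every $k\ge6$, with a relative saving bounded away from zero. Smaller $k$ can be covered if the saving may depend on the target error probability.

**Theorem 3.** *Fix $k\ge2$ and $\varepsilon>0$, let $m=1$, and suppose that $1\le L=o(p)$. There are a constant $\delta=\delta(k,\varepsilon)>0$ and a non-adaptive procedure such that, for all large $p$, we have $P_{\rm e}\le\varepsilon$ and $n\le(1-\delta)k\log_2\frac pL$.*

The design divides the items into many types, arranged in order of priority. Each type has occasional *bursts*, which are blocks of tests that its items join unusually often. An item splits its identity into pieces, which are encoded separately on different regions of tests. Within each region, every higher-priority type either bursts throughout or does not burst at all.

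The decoder abandons any piece lying under the burst of a higher-priority defective and treats it as noise. On average, this noise occupies less of the outcome's entropy than decoding the pieces would require. The defective of highest priority loses no pieces, whatever its type. Bursts also make the outcomes less informative, and the proof shows that the saving outweighs this cost.

Decoding only part of the interference is the idea of Han and Kobayashi [11], and the usefulness of deliberately fragile codes in interference problems appears in [12]. The additional point here is that a single design, treating all types at the same rate, favors whichever defective comes first.

### 2.3. Parity Tests

The gain in Theorem 2 depends on the nonlinearity of (1). If each test instead reports the parity of the number of defectives in its pool, then $P_{\rm e}\to0$ requires $(1-o(1))k\log_2\frac pL$ non-adaptive tests for every $m\ge1$. We verify this at the end of Section 3.1.

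## 3. PROOFS

### 3.1. Proof of Theorem 1

We turn the decoder into a short description of $k$ items, by repeatedly replacing an item that has been found with a known decoy. Related encoding arguments appear in [13] for sampling lower bounds and in [8] for zero-error unions. Here Ramsey's theorem ensures that the decoder keeps finding new items, and the decoys limit the cost of updating the outcomes.

By averaging, we may assume that the design and decoder are deterministic. We begin with a standard correlation-reduction step [14, 15].

**Lemma 1.** *For every $\eta>0$ there is $\kappa>0$ with the following property. In any design, there is a set $\mathcal G$ of at least $\kappa p$ items such that the column $X$ of a uniform item of $\mathcal G$ satisfies*
$$\frac1{n^2}\sum_{s,t}d_{\rm TV}\big(P_{X_sX_t},P_{X_s}\times P_{X_t}\big)\le\eta .$$

*Proof.* Let $\ell=\lceil\eta^{-2}\rceil$, and first let $X$ be the column of a uniform item of $[p]$. For any tests $s,t_1,\dots,t_\ell$, the chain rule gives
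$$\sum_{j=1}^\ell I(X_s;X_{t_j}\mid X_{t_1},\dots,X_{t_{j-1}})\le1.$$
Averaging over these tests, we find a set $T$ of fewer than $\ell$ tests with $n^{-2}\sum_{s,t}I(X_s;X_t\mid X_T)\le1/\ell$.

The values of $X_T$ split the items into at most $2^{\ell-1}$ classes. Classes of size below $2^{-\ell}p$ contain at most half of the items. Hence some class of size at least $2^{-\ell}p$ has average mutual information at most $2/\ell$. Pinsker's and Jensen's inequalities complete the proof. ∎

Consequently, if $X^1,\dots,X^K$ are the columns of independent uniform items of $\mathcal G$, then for any functions $f_t:\{0,1\}^K\to[0,C]$,
$$\operatorname{Var}\Big[\frac1n\sum_tf_t(X^1_t,\dots,X^K_t)\Big]\le C^2K\eta. \tag{6}$$
This follows by bounding each covariance using the subadditivity of total variation over products. We take $K=2k-m$, and choose the constant $\eta$ in Step 4.

**Step 1: Fixing the positions that are found.** Let $\mathcal P\subseteq[k]$ have size $m$. Call a sequence of $K$ distinct items *$\mathcal P$-regular* if, whenever a subsequence of length $k$ is the defective set, the list contains the entries in positions $\mathcal P$ of that subsequence.

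By Ramsey's theorem, there is $W=W(k,m)$ such that every coloring of the $k$-subsets of $[W]$ with $\binom km$ colors has a monochromatic $K$-subset. Draw $W$ independent uniform items from $\mathcal G$. The probability that two coincide, or that the decoder fails on some $k$ of them, is at most
$$\frac{W^2}{\kappa p}+\binom Wk\kappa^{-k}P_{\rm e}=o(1).$$
Outside this event, color each $k$-subset of $[W]$ by $m$ positions whose items are listed. A monochromatic $K$-subset gives a regular subsequence.

Thus, for large $p$, there is a set $\mathcal P$ such that $K$ independent uniform items of $\mathcal G$ form a $\mathcal P$-regular sequence with probability at least
$$\lambda:=\Big[2\tbinom WK\tbinom km\Big]^{-1}.$$
Note that $\lambda$ does not depend on $\eta$.

**Step 2: A schedule of swaps.** We designate $k$ of the $K$ places in the sequence as *targets* and $k-m$ as *decoys*. Write the targets in a row, and split $[k]\setminus\mathcal P$ into maximal intervals. Each interval $[a,b]$ receives $b-a+1$ decoys and an *exit position* in $\mathcal P$:

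- If $b<k$, its decoys go immediately before the $a$-th target, and its exit position is $b+1$.
- If $b=k$, its decoys go after the last target, and its exit position is $a-1$.

Start with the subsequence of all targets, and call those in positions $\mathcal P$ *found*. Process the intervals from left to right, making $b-a+1$ swaps for $[a,b]$. A swap deletes the item currently in the exit position and adds an unused decoy of that interval.

Each swap moves the unfound targets of the interval one position towards the exit, and leaves all other unfound targets in their positions. Exactly one target lands in the exit position, and we then call it found. Thus every deleted item has already been found, and all targets are found after $k-m$ swaps. In a $\mathcal P$-regular sequence, each target belongs to the list of the current subsequence at the moment it is found.

**Step 3: Describing the targets.** Suppose that the decoys are known. Just after the $j$-th swap, and before the new list is consulted, $m+j-1$ members of the current subsequence are known, being decoys or found targets. The new outcome of a test is determined in two cases:

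- If the test contains a known member, it is positive.
- If it contains neither a known member nor the deleted item, its outcome is unchanged.

In the remaining case, we record the new outcome as an *update bit*.

Given the decoys, the targets of a $\mathcal P$-regular sequence can therefore be reconstructed from the initial outcome vector, the string of update bits, and $k$ indices in $[L]$. Each index locates a target in the list in which it is found.

**Step 4: Counting.** Let the $K$ items be independent and uniform on $\mathcal G$. Let $v_t$ be the fraction of $\mathcal G$ outside test $t$, and put $z_t=v_t^k$. Test $t$ is initially negative with probability $z_t$. Its expected number of update bits is
$$\sum_{j=1}^{k-m}(1-v_t)v_t^{m+j-1}=z_t^{1-\alpha}-z_t\le\alpha(1-z_t), \tag{7}$$
where we used $z^{1-\alpha}\le\alpha+(1-\alpha)z$.

Fix $\zeta\in(0,\frac14)$, and define a distribution on $\{0,1\}$ by $Q_t(0)=(1-2\zeta)z_t+\zeta$. Let $f_t$ be $-\log_2Q_t(Y_t)$, evaluated at the initial outcome, plus the number of update bits of test $t$. Then $0\le f_t\le C:=k+\log_2\frac1\zeta$, and
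$$\mathbb E f_t\le H_2(z_t)+\alpha(1-z_t)+\log_2\frac1{1-2\zeta}\le\beta+4\zeta,$$
where
$$\beta:=\max_{z\in[0,1]}\{H_2(z)+\alpha(1-z)\}=\log_2(1+2^\alpha).$$

Choose $\eta=\lambda\zeta^2/(2C^2K)$. By (6) and Chebyshev's inequality, $\sum_tf_t\le(\beta+5\zeta)n$ except with probability at most $\lambda/2$. Hence, for some fixed choice of decoys, at least $\frac\lambda2|\mathcal G|^k$ target tuples give a $\mathcal P$-regular sequence satisfying this bound.

Encode the initial outcome with the Shannon prefix code for $\prod_tQ_t$, and append the update bits. The resulting string has length at most $(\beta+5\zeta)n+1$. Step 3 now gives
$$\frac\lambda2(\kappa p)^k\le 4L^k\,2^{(\beta+5\zeta)n}.$$
Since $\lambda$ and $\kappa$ are constants, $p/L\to\infty$, and $\zeta$ is arbitrary, we obtain (4). ∎

For parity tests, each new outcome is determined by the old outcome and the two swapped columns. No update bits are needed, so Steps 1–3 with $\mathcal G=[p]$ give $\lambda p^k\le L^k2^n$. This proves the claim in Section 2.3.

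### 3.2. The Design and Its Decoder

The fixed parameters are a number of types $M\ge k$, integers $B_1,\dots,B_M\ge10k$, and rates $R>0$ and $\rho\in(0,1]$.

**Groups and types.** As in [1], partition the items into $p'=\lceil p/\lfloor L/m\rfloor\rceil$ groups of size at most $L/m$, and give all items of a group the same column. It suffices to name $m$ distinct defective groups.

Assign the groups to $M$ types, each containing $(1+o(1))p/M$ items. We spend one test on each entire type. Except with probability at most $\binom k2/M+o(1)$, the defectives have distinct types, and these tests reveal them.

**Blocks and cells.** Let $\Sigma=\prod_{i=1}^M\{0,\dots,B_i-1\}$. The remaining $n_0=N|\Sigma|$ tests form one *block* of $N$ tests for each $\sigma\in\Sigma$. Type $i$ *bursts* in block $\sigma$ if $\sigma_i=0$.

An *$i$-cell* is the union of all blocks with a prescribed prefix $(\sigma_1,\dots,\sigma_{i-1})$. There are $b_i=B_1\cdots B_{i-1}$ such cells, each with $n_0/b_i$ tests.

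**Columns.** Put $q_i=2^{\lfloor Rn_0/b_i\rfloor}$. For each type $i$, each $i$-cell, and each *label* in $\mathbb F_{q_i}$, draw a random binary pattern on that cell. All entries are independent. An entry is zero with probability $\frac23\,2^{-1/k}$ in blocks where type $i$ bursts, and with probability $2^{-1/k}$ elsewhere.

Give the groups of type $i$ distinct codewords of a Reed–Solomon code over $\mathbb F_{q_i}$ of length $b_i$ and dimension $\lceil\rho b_i\rceil$. Such a code exists for large $N$, and any $\lceil\rho b_i\rceil$ coordinates determine a codeword. A codeword specifies one label per $i$-cell, and the group's column consists of the corresponding patterns.

Each type has at least $2^{\rho Rn_0-O(1)}$ available codewords. All groups can therefore be accommodated with
$$n=n_0+M=\frac{1}{\rho R}\log_2\frac pL+O(1). \tag{8}$$

**A single-test model.** Suppose that the defectives have types $i_1<\dots<i_k$, and number them $1,\dots,k$ in this order. Let $\xi_1,\dots,\xi_k$ be independent burst indicators with means $\gamma_r=1/B_{i_r}$. Let $J$ be the first $r$ with $\xi_r=1$, or $J=k$ if there is none. Put
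$$\theta_r=\mathbb P[J\ge r]=\prod_{s<r}(1-\gamma_s).$$

Given $\xi$, let $X_1,\dots,X_k$ be independent bits with $\mathbb P[X_r=0]=(2/3)^{\xi_r}2^{-1/k}$, and let $Y=\bigvee_rX_r$. Write $I_\xi$ for mutual information at a fixed value of $\xi$. For $A\subseteq[k]$, define
$$F(A)=\mathbb E\, I_\xi\big(X_{A\cap[J]};Y\mid X_{[J]\setminus A}\big),\qquad\Gamma(A)=F(A)-R\sum_{r\in A}\theta_r .$$

**Lemma 2.** *Suppose that, for every choice of $i_1<\dots<i_k$, we have $\theta_m\ge\rho$ and $\Gamma(A)>0$ for all nonempty $A\subseteq[k]$. Then some choice of patterns gives $P_{\rm e}\le\binom k2/M+o(1)$.*

*Proof.* We use the random coding theorem for a discrete memoryless multiple-access channel with a fixed finite set $\mathcal V$ of senders [16, Sec. 15.3]. Suppose that sender $v$ has at most $2^{NR_v}$ codewords of length $N$, whose symbols are drawn independently from a fixed input distribution, independently of the other senders. If
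$$\sum_{v\in D}R_v<I(X_D;Y\mid X_{\mathcal V\setminus D})\quad\text{for all nonempty }D\subseteq\mathcal V, \tag{9}$$
then joint typicality decoding has vanishing error probability, averaged over codebooks. This probability is the same for every tuple of messages.

Fix a defective set with distinct types. Call an $i_r$-cell *clean* if none of the types $i_1,\dots,i_{r-1}$ bursts in it. This depends only on the cell's prefix, so the decoder knows which cells are clean.

Take one sender for each pair consisting of a defective $r$ and a clean $i_r$-cell. Its message is the label of defective $r$ on that cell. The $u$-th channel use consists of the $u$-th test of every block, so a sender's rate is $R$ times the number of blocks in its cell. The patterns of the defectives on all other cells are independent of the senders' codebooks and are i.i.d. across channel uses. They act as memoryless channel noise.

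We verify (9). Different blocks are independent, so both sides are sums over blocks. To sample a uniform block $\sigma$, first draw $\sigma'\in\Sigma$ uniformly subject to $\sigma'_{i_r}\ne0$ for all $r$. Then draw $\xi$ independently, and set coordinate $i_r$ to zero whenever $\xi_r=1$.

Defective $r$ is a sender in block $\sigma$ exactly when $r\le J$. In that case, $\sigma$ and $\sigma'$ lie in the same $i_r$-cell. Let $A(\sigma')$ be the set of $r$ such that $D$ contains the sender for $r$ and the $i_r$-cell of $\sigma'$. The right side of (9) minus the left side is then
$$|\Sigma|\;\mathbb E\,\Gamma\big(A(\sigma')\big).$$
Every clean cell contains a possible value of $\sigma'$, so $A(\sigma')$ is nonempty with positive probability. Since $\Gamma(\emptyset)=0$, the displayed quantity is positive.

Thus all labels on clean cells are recovered with probability $1-o(1)$. Defective $r$ has $\theta_rb_{i_r}$ clean cells. For $r\le m$, this integer is at least $\lceil\rho b_{i_r}\rceil$, so these labels identify its group. There are finitely many choices of types, so the error bound is uniform over defective sets with distinct types. Averaging over $S$ and then fixing the patterns proves the lemma. ∎

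### 3.3. Evaluating the Rate Conditions

When there are no bursts and $|A|=xk$, we have $H(Y)=1$ and $I(X_A;Y\mid X_{A^c})=\psi(x)$, where
$$\psi(x)=2^{x-1}H_2(2^{-x}).$$
Differentiation gives $\psi'(x)=\frac12\sum_{j\ge0}\frac{2^{-jx}}{j+1}$ for $x>0$, so $\psi$ is concave on $[0,1]$. We will use
$$\psi(0)=0,\quad\psi(1)=1,\quad\psi'(1)=\ln2,\quad0.6168<\psi(\tfrac12)<0.617.$$

**Lemma 3.** *If $1\le kR\le1.1$ and $\Gamma([k])>0$, then $\Gamma(A)>0$ for every nonempty $A\subseteq[k]$.*

*Proof.* Put $x=|A|/k$. Since $\gamma_r\le\frac1{10k}$, there is no burst with probability at least $0.9$, and every $\theta_r$ is at least $0.9$.

If $x\le\frac12$, concavity gives
$$F(A)\ge0.9\,\psi(x)\ge1.8\,\psi(\tfrac12)\,x>1.1x\ge R|A|,$$
so $\Gamma(A)>0$.

If $x>\frac12$, the chain rule gives
$$F([k])-F(A)=\mathbb E\,I_\xi(X_{[J]\setminus A};Y)\le\mathbb E\,I_\xi(X_{A^c};Y).$$
Some member of $A^c$ bursts with probability at most $0.1(1-x)$, and then we bound the information by $1$. Otherwise, $Y$ is the OR of a burst-free outcome and independent noise. Data processing and concavity then bound the information by $1-\psi(x)\le0.77(1-x)$. Hence
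$$F([k])-F(A)\le0.87(1-x)\le R\sum_{r\notin A}\theta_r,$$
which gives $\Gamma(A)\ge\Gamma([k])>0$. ∎

It remains to study the full set. Define its slack at the benchmark rate $1/k$ by
$$\Gamma_0=\mathbb E\big[I_\xi(X_{[J]};Y)-J/k\big]. \tag{10}$$
Since $\sum_r\theta_r=\mathbb EJ\le k$, we have, for $kR\ge1$,
$$\Gamma([k])\ge\Gamma_0-(kR-1). \tag{11}$$

With no burst, the quantity inside the expectation in (10) is zero. With a single burst, by defective $r$, we have $H(Y)=H_2(\frac13)$ and $H(Y\mid X_{[r]})=\frac23\psi(1-\frac rk)$. The quantity is then $g(r/k)$, where
$$g(x)=H_2(\tfrac13)-x-\tfrac23\psi(1-x).$$
In every case, it is at least $-J/k$.

### 3.4. Proof of Theorem 2

We first show that a single burst is profitable on average. Let $G_k=\frac1k\sum_{r=1}^kg(r/k)$. By concavity, the trapezoidal rule underestimates the integral of $\psi$:
$$\frac1k\sum_{j=1}^{k-1}\psi(j/k)\le\int_0^1\psi(x)\,dx-\frac1{2k}.$$
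Substituting $z=2^{-x}$, integrating by parts, and using $\mathrm{Li}_2(\frac12)=\frac{\pi^2}{12}-\frac12\ln^22$, we obtain
$$\int_0^1\psi(x)\,dx=\frac1{2\ln2}\int_{1/2}^1\frac{H_2(z)}{z^2}\,dz=\frac{2\ln2-\pi^2/12}{2\ln^22}<0.5868.$$
Since $H_2(\frac13)>0.91829$, it follows that
$$G_k\ge H_2(\tfrac13)-\frac{k+1}{2k}-\frac23\Big(0.5868-\frac1{2k}\Big)>0.027-\frac1{6k}. \tag{12}$$

For $k=6$, the values $\psi(\frac16),\dots,\psi(\frac56)$ are below $0.280$, $0.463$, $0.617$, $0.755$ and $0.882$, respectively. Their sum is below $3$, so $G_6>H_2(\frac13)-\frac{11}{12}>0.0016$.

Put $a=(m-1)/k$ and $G=\Delta+a$. In all cases of the theorem, we have shown that $0<G\le G_k$, and also $G<0.027$.

Take every $B_i$ equal to $B=\lceil2k/(5\Delta)\rceil$, and put $\mu=k/B$. Then $B\ge10k$ and $2\Delta\le\mu\le2.5\Delta$. Each single-burst event has the same probability, which is at least $(1-\mu)/B$. The events with two or more bursts contribute at least
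$$-\sum_{r<s}\frac{r}{kB^2}\ge-\frac{\mu^2}6$$
to (10). Therefore
$$\Gamma_0\ge\mu(1-\mu)G-\frac{\mu^2}6\ge\mu G-0.194\mu^2 .$$

Choose
$$kR=1+\mu G-0.195\mu^2,\qquad\rho=1-a\mu .$$
Then $1\le kR\le1.1$, and (11) gives $\Gamma([k])>0$. Also $\theta_m=(1-1/B)^{m-1}\ge\rho$. Lemmas 2 and 3 give $P_{\rm e}\le\binom k2/M+o(1)$.

Since $aG<0.001$, we have
$$\rho kR\ge1+\mu\Delta-0.2\mu^2\ge1+1.2\Delta^2>\frac1{1-\Delta^2}.$$
By (8), the bound (5) holds for each fixed $M$ and all large $p$. Letting $M$ tend to infinity sufficiently slowly with $p$ preserves (5) and gives $P_{\rm e}\to0$. ∎

### 3.5. Proof of Theorem 3

We let the higher-priority types burst much more often, so that the first defective dominates (10). Its burst is profitable for every $k\ge2$. Indeed,
$$g(\tfrac12)>0.91829-0.5-\tfrac23(0.617)>0.006.$$
For $x\le\frac13$, the tangent bound $\psi(1-x)\le1-x\ln2$ gives $g(x)\ge0.25-0.54x\ge0.07$. Thus $g(1/k)>0.006$.

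Fix $M\ge k$ with $\binom k2/M<\varepsilon$. Take $B=250k$, $B_i=B^i$ and $\rho=1$. For any distinct types, we have $\gamma_r\le\gamma_1/B$ for $r\ge2$. The first defective bursts alone with probability at least $0.996\gamma_1$, while some other defective bursts with probability at most $0.004\gamma_1$. Hence
$$\Gamma_0\ge(0.996\cdot0.006-0.004)\gamma_1>0.001B^{-M}.$$
Set $kR=1+0.001B^{-M}$. By (11) and Lemmas 2 and 3, we have $P_{\rm e}\le\varepsilon$ for large $p$. Since $kR>1$, the bound on $n$ follows from (8). ∎

## 4. CONCLUSION

For fixed $k\ge6$ and vanishing error probability, one defective is strictly cheaper to find non-adaptively than all of them, but by a factor of at most $\log_23$. This differs both from the regime $k\to\infty$, where the cost is proportional to the fraction recovered, and from parity tests, where nothing is saved.

The optimal constant remains open. For $m=1$ and large fixed $k$, our bounds place it between $0.63$ and $0.9993$ times the benchmark, and we have not optimized the construction. We also do not know whether a saving with vanishing error is possible for $2\le k\le5$, or for $m$ close to $k$. Finally, the error probability of our design decays very slowly, and it would be interesting to know whether a saving is compatible with an error probability polynomially small in $p$.
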